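# Three Projections Are Necessary and Sufficient for Constant-Factor Hyperplane Hierarchies under Nonnegative Cosine Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

Doshi et al. (2020) make a hierarchical clustering queryable by storing a hyperplane at each node. A query against $n$ points in $\mathbb R^d$ then takes $O(\log n)$ dot products. We determine how many dot products are needed. The data are distinct unit vectors with nonnegative pairwise dot products, which serve as the similarities in Dasgupta's cost. A hyperplane tree has *rank* $k$ if all its normals lie in one $k$-dimensional subspace, which may depend on the data. We prove that the worst-case ratio between the costs of the best rank-$k$ tree and the best unrestricted hierarchy is $\Theta(d/\log d)$ for $k=1$, $\Theta(\log\log d)$ for $k=2$, and $\Theta(1)$ for $k\ge3$. The upper bounds come from randomized procedures that convert any given hierarchy in $O(nd+n\log n)$ arithmetic operations. For such data, this gives a polynomial-time $O(\sqrt{\log n})$-approximation with query time $O(d+\log n)$. The lower bounds are unconditional and hold for trees of any depth.

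## 1 Introduction

A content hierarchy is built once and then consulted for every post that arrives. It should keep similar items together, and it should be cheap to send a new item down to its cluster. How little of an item does a good hierarchy need to look at?

Doshi, Sajjalla, Choudhari, Bhatt and Dasgupta [1] study such hierarchies for spam classification. They represent items by unit vectors with nonnegative dot products and split each cluster by a hyperplane. Every level of the tree needs a new dot product with the query, so a balanced tree has query time $O(d\log n)$. They set aside the hierarchies obtained from linkages, flows and semidefinite programming, in part because these cannot be queried.

Suppose instead that a query is projected on $k$ directions once, and every later decision uses only these $k$ numbers. For constant $k$, the query time in a balanced tree falls to $O(d+\log n)$. This is the time needed just to read the query and walk down the tree. However, the same few directions must now serve all $n-1$ splits, even when the clusters lie in mutually orthogonal subspaces. We determine the cost of this restriction, up to constant factors, for every $k$.

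### 1.1 Our contributions

A *dataset* is a set $V=\{x_1,\dots,x_n\}\subset\mathbb R^d$ of distinct unit vectors with $C_{ij}=x_i\cdot x_j\ge0$. A *hierarchy* is a rooted binary tree with leaf set $V$, and we identify a node with its set of leaves. Let $U_T(i,j)$ be the size of the lowest common ancestor $i\vee j$ in $T$, with $U_T(i,i)=0$. Dasgupta's cost [2], summed over ordered pairs, is
$$\mathrm{cost}(T)=\sum_{i,j}C_{ij}\,U_T(i,j).$$
Its minimum over all hierarchies is $\mathrm{OPT}$.

A hierarchy has *rank $k$* if there is one linear map $A:\mathbb R^d\to\mathbb R^k$ such that every internal node $v$ is split into its children by a test $h_v\cdot Ax\le s_v$. Define
$$P_k(d)=\sup_V\ \min_{T\text{ of rank }k}\ \frac{\mathrm{cost}(T)}{\mathrm{OPT}},$$
where the supremum is over datasets in $\mathbb R^d$ with $\mathrm{OPT}>0$.

**Theorem 1.** *As $d\to\infty$,*
$$P_1(d)=\Theta\!\left(\frac d{\log d}\right),\qquad P_2(d)=\Theta(\log\log d),\qquad P_k(d)=\Theta(1)\ \text{ for all }k\ge3 .$$

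The theorem and its proof have the following consequences for these datasets.

(1) Every hierarchy can be made queryable at a constant-factor increase in cost. The new tree has rank three and depth $O(\log n)$. Compared with [1], query time drops from $O(d\log n)$ to $O(d+\log n)$, and the space for the tests drops from $O(nd)$ to $O(n+d)$.

(2) Three cannot be lowered to two. On an explicit dataset of at most $d^3$ points, every rank-two tree loses a factor $\Omega(\log\log d)$, however its directions and thresholds are chosen.

(3) One direction gives very little in the worst case. Every hierarchy is a $4d$-approximation (Lemma 2), and the best rank-one tree improves on this by only a logarithmic factor.

## 2 Related Work

Dasgupta [2] introduced the cost function. Charikar and Chatziafratis [3] and Cohen-Addad et al. [4] showed that, for arbitrary nonnegative similarities, recursive use of the Arora–Rao–Vazirani (ARV) algorithm [5] finds a hierarchy of cost $O(\sqrt{\log n})\,\mathrm{OPT}$ in polynomial time. Their trees come with no tests for routing a new point. The closest work to ours is [1], which states a bound proportional to $n\log n\sqrt{\mathrm{OPT}}$ for eigenvector splits and an $O(n)$ ratio for random hyperplanes. We know of no earlier bounds on Dasgupta's cost in terms of the rank of the tree.

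The Projected Random Cut algorithm of Charikar et al. [6] builds a rank-one tree from a random direction. They analyze it for the Moseley–Wang maximization objective with Gaussian similarities, and ask whether projections on low-dimensional subspaces can do better. Our question is an analogue for a different objective and similarity, with data-dependent directions. Dong et al. [7] fit hyperplanes and other classifiers to graph partitions for nearest neighbor search. The definition of $P_k$ is modeled on the price of explainability for flat clustering [8].

We use several known ideas. Balanced hierarchies are known to be optimal up to a constant factor [9]. Nested rectangles with slack have been used to embed ultrametrics in low dimension [10, 11]. Placing a vertex at the average of its neighbors goes back to Tutte [12]. Our use of degree as a second key resembles a priority search tree [13], and the lower bound for rank two uses the stopping-time argument of Calderón and Zygmund [14]. The results on ultrametrics do not suffice here, because they may place each point freely, while our map must be linear in the data. Apart from the $O(\sqrt{\log n})$-approximation, everything we need is proved below.

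## 3 Proposed Solution

The input is a dataset and any hierarchy $H$. We first replace $H$ by a *balanced* hierarchy $B$, in which each child has between $1/3$ and $2/3$ of its parent's leaves (Lemma 1). Let $u=\sum_jx_j$. The *degree* of a point is $D_i=u\cdot x_i=\sum_jC_{ij}\ge1$.

For rank $k\in\{2,3\}$, we draw $B$ in $\mathbb R^{k-1}$. Each leaf $j$ gets a position $q_j$, and each internal node gets an axis-parallel separator between its children. A vector $x$ with $x\cdot u>0$ is mapped to
$$y(x)=\frac{\sum_j(x\cdot x_j)\,q_j}{x\cdot u}.$$
Put $h_c=\sum_jq_{jc}\,x_j$ for each coordinate $c$. The comparison $y_c(x)\le t$ is the linear test $(h_c-tu)\cdot x\le0$. Thus all separators become tests in the span of the $k$ vectors $u,h_1,\dots,h_{k-1}$.

These tests may send too many points to a small node of $B$. Algorithm 1 removes the excess, starting with the lowest degrees. A split with an empty side creates no node.

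```
Algorithm 1: MakeTree(v, S)       first call: v = root of B, S = V
  if |S| > 2|v|:
      split S by a threshold on u·x; keep the 2|v| points of
        highest degree as S, and call the rest O_v
      split O_v down to single points at medians of u·x
  if v is a leaf of B:
      split S (at most two points) by u·x
  else:
      split S into S', S'' by the test of v
      MakeTree(v', S'), MakeTree(v'', S'') for the children v', v''
```

Ties in degree are handled without increasing the rank. Shift the thresholds slightly so that all tests are strict on $V$, and then perturb $u$ in a random direction wherever it is used. A small enough perturbation preserves the test outcomes and the strict inequalities between degrees. It also makes the values $u\cdot x_i$ distinct almost surely.

Our three strategies follow. The first two are drawings for Algorithm 1, and the third builds its tree directly.

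1. **Rectangles (rank three).** A node $v$ gets a rectangle with sides $\frac32|v|$ and $|v|$. The rectangles of its children are turned by $90^\circ$ and placed at opposite ends of the long side. They fit, because a child $w$ has $\frac32|w|\le|v|$. Their short sides sum to $|v|$, which leaves a gap of width $|v|/2$. The separator is the midline of the gap, and $q_j$ is the center of the rectangle of leaf $j$.

2. **Intervals (rank two).** Let $L=\lceil\log_{3/2}d\rceil$, and call $v$ *large* if $|v|>n/d$. Leaf $j$ gets a unit interval with center $q_j$. The interval of an internal node $v$ consists of those of its children with a gap between them. The gap has length $|v|/L$ if $v$ is large and $0$ otherwise, and its midpoint $t_v$ is the separator.

   The children of the root are ordered arbitrarily. Every other internal node $v$ has an *outer end*, facing away from its sibling. Independently for each such $v$, we place child $w$ at the outer end with probability $|w|/|v|$.

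3. **Scales (rank one).** Assume $n\ge d\ge2^{16}$; the other cases are treated in Theorem 4. Let $m$ be the largest power of two not exceeding $\frac18\log_2d$. View the *slots* $1,\dots,m$ as the ordered leaves of a complete binary tree. Let $M(a,b)$ be the size of the smallest subtree containing slots $a$ and $b$. Set $R_1=1$ and $R_{a+1}=M(a,a+1)^2R_a$.

   The *groups* are the maximal nodes of $B$ of size at most $n/m$. Give each group an independent uniform slot, and let $\sigma(j)$ be the slot of the group of $j$. Let $h$ be $\sum_jR_{\sigma(j)}x_j$ plus a uniformly random vector of norm $1/2$. Put $\beta=n/d$, and send point $i$ to the slot $\pi(i)$ for which $\log R_{\pi(i)}$ is nearest to $\log(h\cdot x_i/\beta)$. The output follows the tree on the slots and then splits each slot at medians of $h\cdot x$. Every split is a threshold on $h\cdot x$.

## 4 Theoretical Guarantees

### 4.1 Preliminaries

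Write $\delta_i=D_i-1=\sum_{j\ne i}C_{ij}$ and $W=\sum_i\delta_i$. For a set $S$, let $\delta(S)$ and $D(S)$ be the corresponding sums over $S$. Every $U_T$ is an ultrametric, and $2W\le\mathrm{cost}(T)\le nW$. We count arithmetic operations on reals and do not optimize constants. The first two lemmas collect standard arguments.

**Lemma 1.** *From any hierarchy $H$ one can compute, in time $O(n\log n)$, a balanced hierarchy $B$ with $U_B\le3U_H$.*

*Proof.* To split a set $S$ with $|S|\ge2$, descend in $H$, always entering a child with the most points of $S$. Stop at the first node $v$ with $|v\cap S|\le2|S|/3$. Then $|v\cap S|>|S|/3$. Split $S$ into $S\cap v$ and $S\setminus v$, and recurse. A pair separated here has $U_H\ge|v|>|S|/3$. If we maintain the restriction of $H$ to $S$, the split takes time $O(|S|)$. ∎

**Lemma 2.** *If $C$ has rank at most $d$, then:*

*(a) $D(S)\ge|S|^2/d$ for every $S\subseteq V$;*

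*(b) $\sum_i1/D_i\le d$;*

*(c) $W^2/n\le\sum_i\delta_i^2\le2\,\mathrm{OPT}$;*

*(d) $nW\le4d\,\mathrm{OPT}$, so every hierarchy is a $4d$-approximation.*

*Proof.* (a) Let $C_S$ be the principal submatrix on $S$. Its entries lie in $[0,1]$, so $D(S)\ge\operatorname{tr}(C_S^2)\ge(\operatorname{tr}C_S)^2/d$.

(b) The matrix with entries $C_{ij}/D_i$ is stochastic and has rank at most $d$. Its trace is therefore at most $d$.

(c) The first inequality is Cauchy–Schwarz. For the second, fix $T$ and $i$, and list the other points by increasing $U_T(i,\cdot)$. Let $c_1,c_2,\dots\in[0,1]$ be their similarities to $i$. The $t$-th point has distance at least $t\ge c_1+\dots+c_t$ from $i$. Hence
$$\sum_jC_{ij}U_T(i,j)\ge\sum_tc_t(c_1+\dots+c_t)\ge\delta_i^2/2.$$

(d) If $n\le2d$, use $\mathrm{OPT}\ge2W$. Otherwise (a) gives $W\ge n^2/d-n\ge n^2/(2d)$, and (c) gives $\mathrm{OPT}\ge W^2/(2n)\ge nW/(4d)$. ∎

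Suppose that tests are attached to the internal nodes of $B$. Let $\ell(i)$ be the leaf of $B$ to which these tests alone send $x_i$, and let $r_i=U_B(i,\ell(i))$ be the *routing error*.

**Lemma 3.** *The tree $T$ built by Algorithm 1 has depth $O(\log n)$, and*
$$\mathrm{cost}(T)\le2\,\mathrm{cost}(B)+100\sum_i\delta_ir_i .$$

*Proof.* A path in $T$ has at most two splits per level of $B$, followed by median splits. This gives the depth bound. The call at $v$ receives at most $6|v|$ points, since the parent of $v$ has size at most $3|v|$. Follow a pair $i\ne j$ through the recursion. There are three ways for it to leave.

First, both points may be kept at a leaf of $B$. Then $U_T(i,j)=2\le U_B(i,j)$.

Second, both may be kept at a node $v$ whose test separates them. Then $v=\ell(i)\vee\ell(j)$, so
$$U_T(i,j)\le2|v|\le2\big(U_B(i,j)+r_i+r_j\big).$$
These two kinds of pairs together cost at most $2\,\mathrm{cost}(B)+4\sum_i\delta_ir_i$.

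Third, both may reach $v$ and at least one may enter $O_v$. For a given $v$, such pairs cost at most $12|v|\,\delta(O_v)$. Let
$$I_v=\{i:\ell(i)\in v,\ i\notin v\}.$$
If $O_v\neq\emptyset$, at least $|v|$ of the $2|v|$ kept points belong to $I_v$. Each has degree at least that of every point of $O_v$. Since $|O_v|\le4|v|$, we get $\delta(O_v)\le4\delta(I_v)$.

For fixed $i$, the nodes $v$ with $i\in I_v$ form a path strictly below $i\vee\ell(i)$. By balance, their sizes sum to at most $2r_i$. The third kind of pairs therefore costs at most
$$48\sum_v|v|\,\delta(I_v)\le96\sum_i\delta_ir_i. \qquad∎$$

### 4.2 Using Three Projections

**Theorem 2.** *For every dataset and hierarchy $H$, the rectangle strategy gives a rank-three tree $T$ of depth $O(\log n)$ with $\mathrm{cost}(T)\le1806\,\mathrm{cost}(H)$.*

*Proof.* Both $q_i$ and $q_j$ lie in the rectangle of $i\vee j$, so $\|q_i-q_j\|_\infty\le\frac32U_B(i,j)$.

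Suppose $r_i>0$. The separator of $i\vee\ell(i)$ lies between $q_i$ and $y(x_i)$, at distance at least $r_i/4$ from $q_i$. Since $y(x_i)$ is the average of the $q_j$ with nonnegative weights $C_{ij}/D_i$,
$$\frac{r_i}4\le\|y(x_i)-q_i\|_\infty\le\frac3{2D_i}\sum_jC_{ij}U_B(i,j). \tag{1}$$
Hence $\sum_i\delta_ir_i\le6\,\mathrm{cost}(B)$. Lemmas 3 and 1 give $\mathrm{cost}(T)\le602\,\mathrm{cost}(B)\le1806\,\mathrm{cost}(H)$. ∎

**Intuition behind the bound.** Two coordinates leave room for a gap proportional to the size of every node. The third projection normalizes the average and ranks the points by degree.

The tests of $B$ also make sense for unseen points. Let $x\cdot x_j\ge0$ for all $j$, and let $x\cdot u>0$. Inequality (1) then holds for $x$ and any leaf $i$, with weights $x\cdot x_j$. By the triangle inequality, the leaf $\ell$ of $B$ that $x$ reaches minimizes $\sum_j(x\cdot x_j)U_B(\ell,j)$ up to a factor of $7$.

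### 4.3 Using Two Projections

On a line, the levels must share the room for gaps. The random order compensates by keeping each point away from most separators.

**Lemma 4.** *In the interval strategy, for every internal node $v$, every $i\in v$ and every $\rho\ge0$,*
$$\Pr\big[|q_i-t_v|\le\rho\big]\le54\rho/|v|.$$

*Proof.* We may assume $\frac12\le\rho<|v|/54$, since $|q_i-t_v|\ge\frac12$ always. Let $w$ be the smallest node containing $i$ with $|w|>2\rho$. It is not a leaf, so balance gives $|w|\le6\rho<|v|/9$. Let $v=v_0,v_1,\dots,v_m=w$ be the path from $v$ to $w$. As $|v_2|\ge|v|/9$, we have $m\ge3$.

For $2\le s\le m$, the sibling of $v_s$ has an interval of length at least $|v_s|/2>\rho$. If $|q_i-t_v|\le\rho$, none of these siblings lies between $q_i$ and $t_v$. Then the outer ends of $v_2,\dots,v_m$ all face $t_v$, and $v_{s+1}$ was placed at the outer end of $v_s$ for each $2\le s<m$. These choices have probability
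$$\prod_{s=2}^{m-1}\frac{|v_{s+1}|}{|v_s|}=\frac{|w|}{|v_2|}\le\frac{54\rho}{|v|}.\qquad∎$$

**Theorem 3.** *For every dataset with $d\ge16$ and every hierarchy $H$, the interval strategy gives a rank-two tree $T$ of depth $O(\log n)$ with $\mathbb E\,\mathrm{cost}(T)=O(\log\log d)\,\mathrm{cost}(H)$.*

*Proof.* Each leaf lies in at most $L$ large nodes, so the interval of $v$ has length at most $2|v|$. For every outcome of the random choices,
$$|y(x_i)-q_i|\le\rho_i:=\frac2{D_i}\sum_jC_{ij}U_B(i,j).$$
If $r_i>n/d$, then $v=i\vee\ell(i)$ is large and $t_v$ lies between $q_i$ and $y(x_i)$. Thus $|v|/(2L)\le|q_i-t_v|\le\rho_i$. By Lemma 4 and balance,
$$\mathbb E\,r_i\le\frac nd+\rho_i+\sum_{\substack{v\ni i\\ \rho_i<|v|\le2L\rho_i}}|v|\cdot\frac{54\rho_i}{|v|}\le\frac nd+O(\rho_i\log L).$$
Now $\sum_i\delta_i\rho_i\le2\,\mathrm{cost}(B)$, and $nW/d\le4\,\mathrm{cost}(B)$ by Lemma 2(d). Lemmas 3 and 1 complete the proof. ∎

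### 4.4 Using One Projection

A single projection cannot divide out the degree. We instead separate the groups by orders of magnitude.

**Theorem 4.** *For every dataset with $d\ge2$ and every hierarchy $H$, one can construct a random rank-one tree $T$ of depth $O(\log n)$ with $\mathbb E\,\mathrm{cost}(T)=O(d/\log d)\,\mathrm{cost}(H)$.*

*Proof.* We use $d$ only as a bound on the rank of $C$, so we may replace it by $\min(d,n)$. If now $d<2^{16}$, median splits along a random direction suffice by Lemma 2(d). Otherwise use the scale strategy, and write $\Phi=\mathrm{cost}(B)$.

The slot tree has $m/2^s$ nodes of size $2^s$, so
$$R_m\le2^{2m\sum_{s\ge1}s2^{-s}}=2^{4m}\le\sqrt d .$$
Also $R_b/R_a\ge M(a,b)^2$ for $a<b$, because some consecutive pair of slots between $a$ and $b$ has the same lowest common ancestor as they do.

Let $\xi_i$ be the total similarity of $i$ to points of other groups. Pairs in different groups have $U_B>n/m$, so $\sum_i\xi_i\le m\Phi/n$. Call $i$ *bad* if $2\sqrt d\,\xi_i>D_i$, and *good* otherwise. The set $Z$ of bad points satisfies
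$$D(Z)\le2\sqrt d\,m\Phi/n .$$
Pairs that lie in different groups or contain a bad point cost at most $m\Phi+4\sqrt d\,m\Phi=O(d\Phi/m)$ in $T$.

Let $i$ be good. Before the random vector is added, $h\cdot x_i$ is at least $1$ and is within a factor $2$ of $R_{\sigma(i)}D_i$. Afterwards it is within a factor $4$. Hence $h\cdot x_i/\beta$ is within a factor
$$\omega_i:=4\left(\frac{D_i}\beta+\frac\beta{D_i}\right)$$
of $R_{\sigma(i)}$. So $R_{\pi(i)}$ is within a factor $\omega_i^2$ of $R_{\sigma(i)}$, which gives $M(\pi(i),\sigma(i))\le\omega_i$.

Take distinct good points $i,j$ in one group. If a good point $l$ lies in their lowest common ancestor in $T$, the ultrametric inequality for $M$ gives
$$M(\sigma(l),\sigma(i))\le\max(\omega_i,\omega_j,\omega_l).$$
For $l$ in another group, this has probability at most $(\omega_i+\omega_j+\omega_l)/m$. The group of $i$ has at most $n/m$ points. The expected cost of all such pairs is therefore at most
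$$W|Z|+\frac1m\Big(nW+2n\sum_i\delta_i\omega_i+W\sum_l\omega_l\Big). \tag{2}$$

We bound the terms by Lemma 2. It gives $nW\le4d\Phi$, $W^2\le2n\Phi$ and $\sum_i\delta_iD_i\le3\Phi$. We also have
$$\beta\sum_i\delta_i/D_i\le\beta\min(W,n)\le2W.$$
The last step is clear if $\beta\le2$, and otherwise follows from $W\ge n\beta-n$. Since $\beta\ge1$,
$$\begin{aligned}
W|Z|&\le\sqrt{2n\Phi}\,\sqrt{d\,D(Z)}\le2d^{3/4}\sqrt m\,\Phi,\\
n\sum_i\delta_i\omega_i&\le12d\Phi+8nW\le44d\Phi,\\
W\sum_l\omega_l&\le4W\big((n+W)/\beta+\beta d\big)\le8nW+4W^2/\beta\le40d\Phi .
\end{aligned}$$
Thus (2) is $O(d\Phi/m)$. Finally, $m=\Theta(\log d)$ and $\Phi\le3\,\mathrm{cost}(H)$. ∎

### 4.5 Time Complexity versus Cost

Each strategy computes its directions and projects the data in $O(nd)$ operations. Balancing, sorting and splitting take $O(n\log n)$ more. The structure stores at most three vectors and $O(1)$ numbers per node. Applying Theorem 2 to the hierarchy of [3, 4] gives the following.

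**Corollary 1.** *For every dataset, a hierarchy of cost $O(\sqrt{\log n})\,\mathrm{OPT}$ can be built in randomized polynomial time so that its tests occupy $O(n+d)$ numbers and a query takes $O(d+\log n)$ operations.*

Table 1 compares the methods. Its first two rows are the bounds stated in [1], where $c$ depends on the degrees.

| Method | Build time | Query time | Cost |
|---|---|---|---|
| Eigenvector [1] | $O(nd^2\log n)$ | $O(d\log n)$ | $O(cn\log n\sqrt{\mathrm{OPT}})$ |
| Random hyperplane [1] | $O(nd\log n)$ | $O(d\log n)$ | $O(n)\,\mathrm{OPT}$ in expectation |
| ARV [3, 4] | polynomial | no tests | $O(\sqrt{\log n})\,\mathrm{OPT}$ |
| Rank three, given $H$ | $O(nd+n\log n)$ | $O(d+\log n)$ | $O(1)\,\mathrm{cost}(H)$ |
| Rank three, from ARV | polynomial | $O(d+\log n)$ | $O(\sqrt{\log n})\,\mathrm{OPT}$ |

*Table 1: Running times and cost guarantees.*

## 5 Lower Bounds

A single family of datasets shows that Theorems 3 and 4 are both tight.

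**Theorem 5.** *For every sufficiently large $d$, there is a dataset of at most $d^3$ points in $\mathbb R^d$ on which every rank-one tree costs $\Omega(d/\log d)\,\mathrm{OPT}$ and every rank-two tree costs $\Omega(\log\log d)\,\mathrm{OPT}$.*

Together with Theorems 2–4, applied to an optimal $H$, this proves Theorem 1.

### 5.1 Data Generation

Each cluster will stretch along a ray, and its points will be displaced toward other clusters by a heavy-tailed amount. In this section, put
$$K=\lfloor d/2\rfloor,\qquad L=\lceil\log_2K\rceil,\qquad\varepsilon_p=\frac1{Lp}\quad(p\in[K]).$$
We take $K$ large, so that $L\ge100$. Expectations over $p$ and over clusters are uniform. Note that $\mathbb E_p\,\varepsilon_p\le1/K$.

Let $e_1,f_1,\dots,e_K,f_K$ be orthonormal. Cluster $a\in[K]$ consists of $2K^2$ *blocks*. A block is specified by two vectors $z$ and contains the four points $z\pm\sqrt{1-\|z\|^2}\,f_a$.

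- For each $b,p\in[K]$ there is a *noisy* block, with $z=\frac45(\alpha e_a+\varepsilon_pe_b)$ for $\alpha\in\{1,1.2\}$.
- For each $s\in[K^2]$ there is a *clean* block, with $z=\frac45\big(\alpha-\frac s{100K^2}\big)e_a$ for $\alpha\in\{1,1.2\}$.

Every $z$ has norm less than $1$, and the points are distinct unit vectors. A cluster has $N=8K^2$ points, so $n=KN\le d^3$.

Points of cluster $a$ have $e_a$-coordinate at least $0.792$, and all their $e$-coordinates are nonnegative. Two points of one cluster therefore have similarity at least $2(0.792)^2-1>\frac14$.

Between clusters $a\ne a'$, similarities are nonnegative and at most
$$\varepsilon\,\mathbf 1[b=a']+\varepsilon'\,\mathbf 1[b'=a]+\varepsilon\varepsilon'\,\mathbf 1[b=b'].$$
Here $(b,\varepsilon)$ and $(b',\varepsilon')$ are the noise parameters of the two points, with zero noise for clean blocks. The average similarity between two clusters is thus at most $3/K^2$. A hierarchy in which every cluster is a node shows that
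$$\mathrm{OPT}\le KN^3+3N^2\cdot KN=4KN^3. \tag{3}$$

### 5.2 From Cost to Cells

Fix a tree $T$ of rank $k\in\{1,2\}$ with linear map $A$, and write $g_a=\frac45Ae_a$. By making the tests strict on the data and perturbing $A$, we may assume that any $k$ of the $g_a$ are linearly independent.

The *cell* of a node is the set of points of $\mathbb R^k$ that the tests send to it. Cells are convex, and two cells meet only if one node contains the other. Let
$$\Gamma_a=\{\alpha g_a:1\le\alpha\le1.1\}.$$
If a node contains a clean block of cluster $a$, then by convexity its cell contains $\Gamma_a$. If it contains the noisy block $(b,p)$ of that cluster, its cell contains $\Gamma_a+\varepsilon_pg_b$.

Let $i_a$ be a point of cluster $a$ with the least total $U_T$-distance to that cluster. For each block of the cluster, take the smallest node containing $i_a$ and the block. Let $\mu_a$ be the average size of these nodes. The *home* $v_a$ is the largest node that contains $i_a$ and has size at most $2\mu_a$. By Markov's inequality, it contains more than half of the cluster's blocks. One of these is clean, so the cell of $v_a$ contains $\Gamma_a$.

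The *load* of a node $v$ is the number of clusters $a$ with $v_a\subseteq v$. It is at most $2|v|/N$.

For $\varepsilon\ge0$, let $w_{ab}(\varepsilon)$ be the smallest node containing $v_a$ whose cell contains $\Gamma_a+\varepsilon g_b$. Let $\lambda_{ab}(\varepsilon)$ be its load. By convexity, this cell contains all of $\Gamma_a+[0,\varepsilon]g_b$, so $\lambda_{ab}$ is nondecreasing. Put
$$\Lambda_b=\sum_a\mathbb E_p\,\lambda_{ab}(\varepsilon_p).$$

**Lemma 5.** $\ \mathrm{cost}(T)/\mathrm{OPT}\ge\mathbb E_b\Lambda_b/(512K)$.

*Proof.* The smallest node containing $i_a$ and a block has size $\max_jU_T(i_a,j)$, with $j$ ranging over the block. There are $N/4$ blocks, so the total distance from $i_a$ to its cluster is at least $N\mu_a/4$. By the choice of $i_a$, the same holds for every point of the cluster. Similarities inside a cluster exceed $\frac14$, so
$$\mathrm{cost}(T)\ge\frac{N^2}{16}\sum_a\mu_a .$$

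Half of the blocks are noisy, so their nodes have average size at most $2\mu_a$. The node $w_{ab}(\varepsilon_p)$ is contained in the larger of $v_a$ and the node of block $(b,p)$. Its average size over $b,p$ is therefore at most $4\mu_a$, and its average load is at most $8\mu_a/N$. Hence $\mathrm{cost}(T)\ge N^3\,\mathbb E_b\Lambda_b/128$. Now use (3). ∎

**Lemma 6.** *Let $S$ be a set of clusters, and let $w_a\supseteq v_a$, for $a\in S$, be nodes whose cells share a point. Then their loads sum to at least $|S|^2/2$.*

*Proof.* The nodes form a chain, and the $r$-th smallest has load at least $r$. ∎

The next lemma is the source of the factor $\log\log d$.

**Lemma 7.** *Fix $\kappa\ge1$ and let $K$ be sufficiently large. Let $S$ be a set of $m\ge\sqrt K$ clusters. Suppose that some translate of the segment $[0,\kappa m/K]\,g_b$ meets $\Gamma_a$ for every $a\in S$. Then*
$$\sum_{a\in S}\mathbb E_p\,\lambda_{ab}(\varepsilon_p)=\Omega(m\log L),$$
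*where the constant depends only on $\kappa$.*

*Proof.* Give the line through the segment a coordinate in which adding $g_b$ adds $1$. Choose one intersection point for each cluster, and number the clusters of $S$ so that these points are $y_1\le\dots\le y_m$. Let $M\ge m/2$ be the largest power of two less than $m$. The gaps $\gamma_i=y_{i+1}-y_i$, for $i\in[M]$, sum to at most $2\kappa M/K$.

*Step 1: many windows have no wide gaps.* Call a dyadic interval $I\subseteq[M]$ *wide* if $\sum_{i\in I}\gamma_i>4\kappa|I|/K$. The maximal wide intervals are disjoint, so their total size is at most $M/2$.

A *scale* is a power of two $t\in[L,K^{1/3}]$. There are at least $L/4$ scales. A *window* at scale $t$ is a dyadic interval of size $4t$ in $[M]$. It is *regular* if it contains no wide interval of size at least $t/\sqrt L$.

At each scale, the windows not contained in a maximal wide interval have total size at least $M/2$. If such a window is irregular, it contains a maximal wide interval $I$ with $t\le\sqrt L\,|I|$. A given $I$ lies in at most one window per scale. Over all scales, it therefore accounts for irregular windows of total size at most $8\sqrt L\,|I|$. Hence
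$$\sum_{t}\ \sum_{J\text{ regular at scale }t}|J|\ \ge\ \frac{LM}8-4\sqrt L\,M\ \ge\ \frac{LM}{10}. \tag{4}$$

*Step 2: each regular window has many clusters near a boundary.* Let $J$ be regular at scale $t$, and let $r$ be an integer with $t/\sqrt L\le r\le t$. We claim that
$$\#\{a\in J:\lambda_{ab}(\varepsilon)>t\}\ge r\qquad\text{whenever }\varepsilon\ge16\kappa r/K. \tag{5}$$

The cells of the maximal nodes of load at most $t$ meet the line in a family $\mathcal I$ of disjoint intervals. If $\lambda_{ab}(\varepsilon)\le t$, then $[y_a,y_a+\varepsilon]$ lies in one member of $\mathcal I$.

Consider the $2t$ clusters in the right half of $J$. If at least $t$ of their homes have load above $t$, then (5) holds. Otherwise, more than $t$ of their homes have load at most $t$. These homes cannot all lie in one node of load at most $t$, so two of the corresponding points lie in different members of $\mathcal I$. Hence there is an index $i$ in the right half such that no member of $\mathcal I$ contains both $y_{i-1}$ and $y_i$.

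The indices $i-r,\dots,i-1$ lie in $J$. They are covered by at most two dyadic subintervals of $J$ with size in $[r,2r)$. Neither is wide, so $y_i-y_{i-r}\le16\kappa r/K\le\varepsilon$. For each of these $r$ indices $a$, the interval $[y_a,y_a+\varepsilon]$ thus contains both $y_{i-1}$ and $y_i$. This proves (5).

*Step 3: sum over noise levels and scales.* Fix a scale $t$ and put $P=K/(16\kappa Lt)$, which is at least $1$. For each integer $p\in[P,P\sqrt L/2]\subseteq[1,K]$, we may apply (5) with $\varepsilon=\varepsilon_p$ and
$$r=\lfloor tP/p\rfloor\ge tP/(2p)\ge t/\sqrt L .$$
So every regular window $J$ at scale $t$ satisfies
$$\sum_{a\in J}\Pr_p[\lambda_{ab}(\varepsilon_p)>t]\ \ge\ \frac1K\sum_{P\le p\le P\sqrt L/2}\frac{tP}{2p}\ =\ \Omega\!\left(\frac{\log L}L\right).$$
Every $\lambda\ge0$ satisfies $\lambda\ge\frac12\sum_tt\,\mathbf 1[\lambda>t]$, where the sum is over scales. Using $t=|J|/4$ and (4), we obtain
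$$\sum_{a\in S}\mathbb E_p\,\lambda_{ab}(\varepsilon_p)\ \ge\ \frac18\cdot\frac{LM}{10}\cdot\Omega\!\left(\frac{\log L}L\right)=\Omega(m\log L).\qquad∎$$

### 5.3 Results

*Proof of Theorem 5.* For a set $F$ of $k$ clusters, use $(g_b)_{b\in F}$ as the basis of $\mathbb R^k$. In these coordinates, let
$$S_F=\{a:\|g_a\|_\infty\le1\}.$$
Among any $k+1$ clusters, take the $k$ whose vectors have the largest absolute determinant as $F$. By Cramer's rule, the remaining cluster belongs to $S_F$. Since also $F\subseteq S_F$, the average of $|S_F|$ over all $F$ is at least $k+\frac{K-k}{k+1}\ge K/3$. So at least a fifth of the sets $F$ have $|S_F|\ge K/6$.

By Lemma 5, it suffices to prove that every such $F$ satisfies
$$\sum_{b\in F}\Lambda_b=\begin{cases}\Omega(K^2/L)&\text{if }k=1,\\ \Omega(K\log L)&\text{if }k=2.\end{cases} \tag{6}$$
Fix $F$ and put $\eta=\varepsilon_K/4$. One of the following two cases holds.

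*Case 1: at least $K/12$ clusters have $\|g_a\|_\infty\le\eta$.* For each such $a$, let $w_a$ be the largest of the nested nodes $w_{ab}(\varepsilon_K)$, $b\in F$. Its cell contains $g_a$ and each $g_a+\varepsilon_Kg_b$. The vector $(\eta,\dots,\eta)-g_a$ has nonnegative coordinates with sum at most $2k\eta\le\varepsilon_K$. By convexity, the cells of all the $w_a$ contain $(\eta,\dots,\eta)$. Since $\varepsilon_p\ge\varepsilon_K$ for all $p$, Lemma 6 gives $\sum_{b\in F}\Lambda_b\ge K^2/288$. This implies (6).

*Case 2: at least $K/12$ clusters have $\eta<\|g_a\|_\infty\le1$.* For each of them, $\Gamma_a$ meets a set
$$\Sigma_j=\{y:\|y\|_\infty=1.1^{-j}\}$$
for some integer $0\le j\le\log_{1.1}(1/\eta)=O(L)$.

If $k=1$, these sets consist of $O(L)$ points in total. Assign each cluster to one such point on its segment. The homes of clusters assigned to the same point have cells that share it. Lemma 6 and Cauchy–Schwarz show that the loads of the homes sum to $\Omega(K^2/L)$. This proves (6) for $k=1$.

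If $k=2$, each $\Sigma_j$ has four sides of length $2\cdot1.1^{-j}$, each parallel to some $g_b$ with $b\in F$. Assign each cluster to one side that its segment meets. Discard a side of $\Sigma_j$ if it receives fewer than $\sqrt K+1.1^{-j}K/2000$ clusters. Since $\sum_{j\ge0}1.1^{-j}=11$, the number of discarded clusters is at most
$$O(L\sqrt K)+\frac{44K}{2000}\le\frac K{24}.$$
A remaining side with $m$ clusters has $m\ge\sqrt K$ and length at most $4000m/K$. By Lemma 7 with $\kappa=4000$, its clusters contribute $\Omega(m\log L)$ to $\sum_{b\in F}\Lambda_b$. The remaining sides hold disjoint sets of clusters, at least $K/24$ in all. This proves (6) for $k=2$. ∎

### 5.4 Discussion

The hard dataset can be taken sparse and nonnegative, like word-count data. In the orthonormal basis $(e_a\pm f_a)/\sqrt2$, every point has at most four nonzero coordinates, and all of them are positive. Since $n=\Theta(d^3)$, the rank-two bound is also $\Omega(\log\log n)$.

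The lower bounds concern hyperplane tests and rely on the convexity of cells. They make no claim about arbitrary nonlinear decoding of the projected values.

## 6 Conclusion

For unit vectors with nonnegative dot products, three data-dependent projections support a hyperplane tree whose cost is within a constant factor of the best hierarchy. In the worst case, two projections lose a factor $\Theta(\log\log d)$ and one loses $\Theta(d/\log d)$. The number of dot products per query in the framework of [1] can therefore be reduced to three, and no fixed pair of directions per dataset gives a constant factor.

Our constants are large, and we have not evaluated the constructions on real data. It remains open whether, for each $\epsilon>0$, a bounded number of projections comes within a factor $1+\epsilon$ of the best hyperplane tree of unrestricted rank.

## References

[1] I. Doshi, S. Sajjalla, J. Choudhari, R. Bhatt, A. Dasgupta. Efficient hierarchical clustering for classification and anomaly detection. arXiv:2008.10828, 2020.

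[2] S. Dasgupta. A cost function for similarity-based hierarchical clustering. STOC, 2016.

[3] M. Charikar, V. Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. SODA, 2017. arXiv:1609.09548.

[4] V. Cohen-Addad, V. Kanade, F. Mallmann-Trenn, C. Mathieu. Hierarchical clustering: objective functions and algorithms. SODA, 2018. arXiv:1704.02147.

[5] S. Arora, S. Rao, U. Vazirani. Expander flows, geometric embeddings and graph partitioning. Journal of the ACM, 2009.

[6] M. Charikar, V. Chatziafratis, R. Niazadeh, G. Yaroslavtsev. Hierarchical clustering for Euclidean data. AISTATS, 2019. arXiv:1812.10582.

[7] Y. Dong, P. Indyk, I. Razenshteyn, T. Wagner. Learning space partitions for nearest neighbor search. ICLR, 2020. arXiv:1901.08544.

[8] S. Dasgupta, N. Frost, M. Moshkovitz, C. Rashtchian. Explainable $k$-means and $k$-medians clustering. ICML, 2020. arXiv:2002.12538.

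[9] S. Assadi, V. Chatziafratis, J. Łącki, V. Mirrokni, C. Wang. Hierarchical clustering in graph streams: single-pass algorithms and space lower bounds. COLT, 2022.

[10] M. Bădoiu, J. Chuzhoy, P. Indyk, A. Sidiropoulos. Embedding ultrametrics into low-dimensional spaces. SoCG, 2006.

[11] M. de Berg, K. Onak, A. Sidiropoulos. Fat polygonal partitions with applications to visualization and embeddings. arXiv:1009.1866.

[12] W. T. Tutte. How to draw a graph. Proceedings of the London Mathematical Society, 1963.

[13] E. M. McCreight. Priority search trees. SIAM Journal on Computing, 1985.

[14] A. P. Calderón, A. Zygmund. On the existence of certain singular integrals. Acta Mathematica, 1952.
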